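# An Asymptotically Optimal Edge Correction for the N-point Correlations of Rapidly Mixing Point Processes in Convex Polyhedral Surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge correction is constructed for the $N$-point correlations of a stationary point process in $d\ge2$ dimensions, with fixed bins and uniform selection. The clustering may be strong and non-Gaussian, but dependence must decay rapidly with distance. In a survey of linear size $L$, the variance has a volume term of order $L^{-d}$ and an edge term of order $L^{-d-1}$. For convex polyhedral surveys we determine the smallest edge term possible for an unbiased estimator of polynomial growth. A single estimator attains it for all such processes at once. It predicts the tuples lost at the boundary, using the interior of the survey as a training set, and is nevertheless exactly unbiased. For general Lipschitz shapes it is, to the same order, at least as good as every local correction.

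Two further results hold in convex polyhedral surveys. The optimality extends to connected correlations in cells, with unknown mean density and arbitrary biased competitors, in the sense of average risk near finite-range processes with bounded counts. For positively clustered processes, the Landy–Szalay and Szapudi–Szalay estimators with known mean density have a strictly larger edge term than ours.

**keywords** large scale structure of the universe – galaxies: clustering – methods: statistical

## 1. Introduction

Estimators of correlation functions differ mainly in how they treat the boundary of the survey. For a Poisson process, Ripley (1988) traced the excess variance of the simplest pair estimator to a term proportional to the perimeter. The estimators of Landy & Szalay (1993) and Hamilton (1993) remove this term. Szapudi & Szalay (1998, hereafter SS) extended the cancellation to every order with $(D-R)^N/R^N$, where $D$ and $R$ are the data and random catalogs. Their calculation covers Poisson and multinomial processes. They argued heuristically that the advantage of this form survives in the presence of correlations.

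The best edge correction for a clustered process has remained unknown. Stein (1993) studied asymptotic optimality for pairs in the Poisson case. Stein (1995) compared estimators for other processes, at separations growing with the survey. Bernstein (1994) computed the variance of the Landy–Szalay estimator with clustering. Vargas-Magaña et al. (2013) improved on that estimator numerically by tuning combinations of pair counts on mock catalogs, and removed the resulting model-dependent bias by iteration. Baxter & Rozo (2013) took a likelihood approach.

In statistics, Greenwood & Wefelmeyer (1999) characterized the efficient spatial averages for Gibbs fields on a lattice. Such results concern the volume term, which does not distinguish between edge corrections. For Gaussian fields one can use inverse-covariance weighting (Tegmark 1997), and filling in the unobserved region is known to help (Gruetjen et al. 2017; Guinness 2019). To our knowledge, no earlier result identifies or attains the minimal edge term for a general clustered point process.

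This paper treats processes with rapidly decaying dependence. For convex polyhedral surveys it aims (i) to find the minimal variance, including the edge term, (ii) to attain it with one exactly unbiased estimator that uses no model of the clustering, and (iii) to show that the SS estimators miss it under positive clustering. For curved boundaries we prove optimality among local corrections only. §2 explains the idea and states the results, §3 contains the proofs, and §4 discusses their scope.

## 2. Minimal Variance in the Presence of Clustering

Imagine summing $\delta_1\cdots\delta_N$, where $\delta$ is the overdensity, over all tuples of a given shape in infinite space. Replace each term by its best prediction from the survey. Tuples inside the survey are unchanged. For a Poisson process, a tuple with a member outside has prediction zero, so the SS numerator is what remains. For a clustered process, the galaxies just inside the boundary carry information about those just outside, and the predictions should be kept.

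Taking such a conditional expectation is the standard way to obtain the score from incomplete data (Louis 1982). Edge effects were treated as censoring by Baddeley & Gill (1997). Two difficulties arise here. The predictions depend on the whole unknown law of the process, and they may depend on distant parts of the survey even when the process has finite range.

### 2.1. Setting

Let $X$ be a simple stationary point process in $\mathbb R^d$, $d\ge2$, of density $\lambda$. Ensemble averages are written $\langle\cdot\rangle$. We put $\|h\|_p=\langle|h|^p\rangle^{1/p}$ and $\|h\|=\|h\|_2$. The open ball of center $z$ and radius $s$ is $B(z,s)$.

A statistic $h$ *lives on* a set $A$ if it is a function of $X_A=X\cap A$. It is *tempered* if, in addition, $A$ is bounded and $|h|\le C(1+\#X_A)^k$ for some $C,k$. Its translates are $h_u(X)=h(X-u)$. Conditional expectation given $X_A$ is denoted by $\Pi_A$.

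**Condition (M).** The count in a unit cube has finite moments of all orders, and there are constants $\kappa,C_1,C_2,\ldots$ with the following property. Let $s\ge1$ and $r\ge0$. Let finitely many statistics $h^z$, indexed by $z\in\mathbb Z^d$, live on sets $A_z\subset B(z,s)$. If $g$ lives at distance at least $r$ from every $A_z$, then for all $k$

$$
\Big|\operatorname{Cov}\Big(g,\sum_z h^z\Big)\Big|\le C_k s^\kappa(1+r)^{-k}\,\|g\|\Big(\sum_z\|h^z\|_4^2\Big)^{1/2}.\tag{1}
$$

A process has *finite range* $m_0$ if regions at distance at least $m_0$ are independent. Every such process with finite moments satisfies (M). Indeed, the variance of the sum is at most $Cs^d\sum\|h^z\|^2$, and the covariance vanishes for $r\ge m_0$. Examples of arbitrary clustering amplitude are Poisson halo models with bounded halos and finite occupation moments, and lognormal Cox models with compactly supported covariance. The same argument applies if the maximal correlation between two regions decays faster than every power of their distance.

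The target is $\theta=\langle f\rangle$, where $f$ is a tempered statistic living on $B(0,m)$. This includes binned $N$-point moments and joint moments of counts in cells.

The survey is a bounded open set $W$ of volume $v$, and $\Pi=\Pi_W$. An *unbiased estimator* is a tempered statistic $T$ living on $W$ such that $\langle T\rangle=\langle f\rangle$ for every stationary process with finite moments. If $X$ is isotropic and $f$ is rotation invariant, it suffices throughout to require this for isotropic processes.

Define

$$
\mathcal C(u)=\operatorname{Cov}(f,f_u),\qquad \sigma^2=\int\mathcal C(u)\,du,\qquad S_W=\int_{\mathbb R^d}\Pi(f_u-\theta)\,du .\tag{2}
$$

Both integrals converge by (1). The last is the predicted sum described above.

**Theorem 1.** *Under (M), every unbiased estimator $T$ satisfies*

$$
\operatorname{Var}T=B_W+\|T-\theta-S_W/v\|^2,\qquad B_W=\frac{2\sigma^2}{v}-\frac{\|S_W\|^2}{v^2}.\tag{3}
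$$

Thus $B_W$ is a lower bound even for an unbiased estimator designed with knowledge of the true process.

### 2.2. The main result

From now on $W=LK$, where $K$ is a fixed bounded open set with Lipschitz boundary, and $L\to\infty$. Put

$$
b=L^{d-1},\qquad V=\{u:B(u,m)\subset W\},\qquad F(A)=\int_A(f_u-\theta)\,du .
$$

The *edge sites* are the $O(b)$ points of $\mathbb Z^d$ within $\sqrt d$ of $\partial W$. An *edge statistic of size $s$* is a sum $H=\sum_z(h^z-\langle h^z\rangle)$ over edge sites, where $h^z$ lives on $W\cap B(z,s)$ and $\|h^z\|_4\le s$.

A family of unbiased estimators $T$ is *local* if, for edge statistics $H$ of a size independent of $L$,

$$
\|v(T-\theta)-F(V)-H\|=o(\sqrt b).\tag{4}
$$

The usual border, translation and isotropic corrections have this form, as do the SS estimators.

**Theorem 2.** *The estimator $\hat\theta$ of equation (13) is unbiased, is linear in $f$, and does not depend on the law of $X$. For every process satisfying (M), the following hold.*

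*(a) Every local unbiased estimator $T$ has $\operatorname{Var}T\ge\operatorname{Var}\hat\theta-o(L^{-d-1})$.*

*(b) If $K$ is a convex polytope, then*

$$
\operatorname{Var}\hat\theta=B_W+o(L^{-d-1})
=\frac{\sigma^2}{v}+\frac1{v^2}\sum_\Gamma|\Gamma|\,\tau(n_\Gamma)+o(L^{-d-1}).\tag{5}
$$

*The sum runs over the faces $\Gamma$ of $W$, with areas $|\Gamma|$ and outward normals $n_\Gamma$, and $\tau$ is given by (17). In particular, (a) then holds for all unbiased estimators, local or not.*

### 2.3. Connected correlations and biased estimators

Connected correlations averaged over cells, cumulants and cumulant correlators are smooth functions of finitely many moments, one of which is the mean density.

Let $\mathbf f$ be a vector of tempered statistics and $\boldsymbol\theta=\langle\mathbf f\rangle$. Let $\psi$ be a real function with bounded continuous derivatives of orders one to three. This can be arranged by a smooth cutoff away from the values of interest, for instance near zero density. Write $\mathbf a=\nabla\psi(\boldsymbol\theta)$, and let $B_W$ refer to $f=\mathbf a\cdot\mathbf f$. Put $\operatorname{MSE}T=\|T-\psi(\boldsymbol\theta)\|^2$.

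**Theorem 3.** *Let $K$ be a convex polytope.*

*(a) Under (M), $\operatorname{MSE}\psi(\hat{\boldsymbol\theta})=B_W+o(L^{-d-1})$.*

*(b) Let $P$ be a stationary law of finite range whose count in a unit cube is bounded. There is a family of stationary laws $P_t$ satisfying (M), indexed by a ball of vectors $t$, with $P_0=P$ and the following property. For every prior density $\varphi^2$ with $\varphi\in C_c^1$ on this ball, and any statistics $T_L$ living on $W$,*

$$
\int\operatorname{MSE}_t(T_L)\,\varphi^2dt\ \ge\ \int\operatorname{MSE}_t\big(\psi(\hat{\boldsymbol\theta})\big)\,\varphi^2dt-o(L^{-d-1}).
$$

The competitors in (b) may be biased and tailored to the prior, whose support may be arbitrarily small. Any finite-range process can be approximated by such laws $P$, by deleting the points that have too many neighbors.

### 2.4. Comparison with $(D-R)^N/R^N$

For a kernel $\Psi$, the numerator $(D-R)^N$ with an infinitely dense random catalog is

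$$
U[\Psi]=\int\Psi(x_1,\ldots,x_N)\prod_{i=1}^N\big(\lambda^{-1}X(dx_i)-dx_i\big),
$$

where no galaxy is used twice. Let the bin $\Phi\ge0$ be bounded, symmetric and translation invariant. Assume that it vanishes on tuples of diameter at least $m/2$, and that $\int\Phi(0,x_2,\ldots,x_N)\,dx_2\cdots dx_N=1$. The SS estimator is

$$
w_N=U\big[\Phi\,1_{W^N}/\omega\big],\qquad \omega=\Big|\bigcap_i(W-x_i)\Big|.\tag{6}
$$

We divide by the random counts $\omega$ before binning, so that the target does not depend on $W$.

Let $\bar x$ be the centroid of the tuple, and $\chi$ a bounded probability density on $B(0,m/2)$. With $\lambda$ treated as a given constant, $w_N$ is an unbiased estimator for $f=U[\Phi\chi(\bar x)]$. Replacing $\lambda$ by $\hat\lambda=\#X_W/v$, with a cutoff as above, gives the internally normalized version $\tilde w_N$.

**Theorem 4.** *Let $K$ be a convex polytope and $N\ge2$. Suppose that $X$ satisfies (M) and is positively clustered, meaning that its connected correlation functions obey $\xi_n\ge0$ for all $n\ge2$, and $\int\xi_2>0$. Then*

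$$
\liminf_{L\to\infty}L^{d+1}\big(\operatorname{Var}w_N-\operatorname{Var}\hat\theta\big)>0 .
$$

*The same strict inequality holds for the mean square errors of $\tilde w_N$ and the corresponding $\psi(\hat{\boldsymbol\theta})$, except possibly at $N-1$ values of $\lambda$ determined by $\Phi$, $K$ and the $\xi_n$.*

## 3. Derivation of the Optimal Edge Correction

The positive constants $c,C$ may change from line to line. They never depend on $L$.

### 3.1. Sums of local statistics

Splitting $A$ into unit cells and applying (1) gives

$$
\|F(A)\|\le C|A|^{1/2},\qquad
\|\Pi_{A'}F(A)\|\le C_k\big(1+\operatorname{dist}(A,A')\big)^{-k}|A|^{1/2}.\tag{7}
$$

**Lemma 1.** *(a) For $j\le n$, let $g_j,h_j$ live on a set $A_j$ of diameter $O(\ell)$, with $L^4$ norms bounded by a fixed polynomial in $\ell$. If the sets are at mutual distances at least $\sqrt\ell$, then*

$$
\operatorname{Cov}\Big(\sum_j g_j,\sum_j h_j\Big)=\sum_j\operatorname{Cov}(g_j,h_j)+O(n/\ell).
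$$

*(b) Let $n$ statistics $h^z$, indexed by distinct lattice points, live on $B(z,s)$ and satisfy $\|h^z\|_8\le1$. The third and fourth cumulants of their sum are $O(s^cn)$. The centered sum has $L^4$ norm $O(s^c\sqrt n)$.*

*Proof.* (a) At most $C(\ell+t)^d$ of the sets come within distance $t$ of $A_j$. By (1), a covariance across distance $t\ge\sqrt\ell$ is at most $C_k\ell^ct^{-k}$. Sum these bounds with $k$ large.

(b) Three or four sites of diameter $t>12s$ split into two groups at distance at least $t/3$. Their joint cumulant would vanish if the groups were independent. It is therefore a finite sum of terms, each a product of bounded moments and a covariance between products from the two groups. Apply (1), with the product from the smaller group as the single $h^z$. This bounds the cumulant by $C_kt^{\kappa-k}$, so these tuples contribute $O(n)$ in total. There are $O(s^{3d}n)$ other tuples. The $L^4$ bound follows from the fourth cumulant and the variance bound in (1). ∎

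### 3.2. The lower bound

*Proof of Theorem 1.* Put $Z=T-f$ and fix a finite configuration $\zeta$. Place translates of $\zeta$ at the points of a Poisson process of rate $\epsilon$. For the resulting stationary process,

$$
0=\langle Z\rangle=Z(\emptyset)+\epsilon\int\big(Z(\zeta-u)-Z(\emptyset)\big)\,du+O(\epsilon^2).
$$

The expansion is valid because $Z$ is tempered. Hence $Z(\emptyset)=0$ and $\int Z_u(\zeta)\,du=0$.

Return to the given process. Substitute $\zeta=X_{B(0,t)}$ in the last identity and take the covariance with $f$. For $|u|<t-C$ we have $Z_u(\zeta)=Z_u(X)$, and for $|u|>t+C$ we have $Z_u(\zeta)=0$. The remaining shell contributes $O(t^{d-k})$ by (1). Letting $t\to\infty$ gives $\int\operatorname{Cov}(Z_u,f)\,du=0$.

In the isotropic case, rotate the copies of $\zeta$ independently and uniformly. This adds an average over rotations, which leaves the integrated covariance with $f$ unchanged.

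By stationarity,

$$
\operatorname{Cov}(T,S_W)=\int\operatorname{Cov}(T,f_u)\,du=\sigma^2 .
$$

Expanding the square in (3) completes the proof. ∎

### 3.3. Prediction in blocks

Write

$$
S_W=F(V)+G,\qquad G=\int_{V^c}\Pi(f_u-\theta)\,du .\tag{8}
$$

By Theorem 1, the task is to reproduce $G$ from the data.

Let $E_r=\{u\notin V:\operatorname{dist}(u,W)<r\}$. For $t\ge1$, the $t$-neighborhood of $\partial W$ has volume at most $Ct^db$. Applying (7) to successive shells of unit thickness gives, for $r\ge1$,

$$
\|G-\Pi F(E_r)\|\le C\sqrt b/r,\qquad \|G\|\le C\sqrt b .\tag{9}
$$

Take a large integer $\ell\le L$, and set $w=\lceil\sqrt\ell\rceil$ and $r=\ell^{1/(4d)}$. Divide space into cubic blocks of side $\ell$ with integer corners. Choose the offset of the grid to minimize the number of edge sites within $2w$ of a wall. Averaging over offsets shows that this number is at most $Cb/\sqrt\ell$.

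Index by $j$ the $O(b)$ blocks that meet $\partial W$. Let $Q_j$ be block $j$ with a margin of width $w$ removed, and put

$$
Y_j=\int_{\{u\in E_r\,:\,B(u,m)\subset Q_j\}}f_u\,du .
$$

Divide $Q_j$ into dyadic cells of side $2^{-q}$. The *pattern* $p_j$ records which cells contain a point of $X_W$. For $q=\infty$, set $p_j=X_{W\cap Q_j}$. Define

$$
g_j=\langle Y_j\mid p_j\rangle,\qquad G^{\ell,q}=\sum_j\big(g_j-\langle Y_j\rangle\big).
$$

An edge statistic has *resolution $q$* if each $h^z$ depends only on which dyadic cells of side $2^{-q}$ inside $B(z,s)$ contain a point of $X_W$. Every edge statistic is said to have resolution $\infty$.

**Lemma 2.** *If $H$ has size $s$ and resolution at most $q$, then*

$$
\|G-G^{\ell,q}\|\le\|G-H\|+\epsilon_s(\ell)\sqrt b,
$$

*where $\epsilon_s(\ell)\to0$ as $\ell\to\infty$, uniformly in $L$, $q$ and $H$.*

*Proof.* Put $Y=\sum_j(Y_j-\langle Y_j\rangle)$. A point of $E_r$ omitted from all the $Y_j$ lies within $w+m$ of a wall. It also lies within $Cr$ of an edge site, which for large $\ell$ is then within $2w$ of that wall. The omitted volume is thus at most $Cr^db/\sqrt\ell=Cb\ell^{-1/4}$. By (7) and (9),

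$$
\|G-\Pi Y\|\le C(r^{-1}+\ell^{-1/8})\sqrt b .
$$

Delete from $H$ the sites within $2w$ of a wall. By (1), the remaining sum $H'$ satisfies $\|H-H'\|\le C_s\ell^{-1/4}\sqrt b$. Once $w\ge s$, we can write $H'=\sum_jH_j$ with $H_j$ a function of $p_j$. Conditional expectation is the best predictor, so two applications of Lemma 1(a) give

$$
\begin{aligned}
\|Y-G^{\ell,q}\|^2&=\sum_j\operatorname{Var}(Y_j-g_j)+O(b/\ell)\\
&\le\sum_j\operatorname{Var}(Y_j-H_j)+O(b/\ell)=\|Y-H'\|^2+O_s(b/\ell).
\end{aligned}
$$

Both $G^{\ell,q}$ and $H'$ live on $W$. Subtracting $\|Y-\Pi Y\|^2$ therefore replaces $Y$ by $\Pi Y$ at both ends. The lemma follows. ∎

**Lemma 3.** *For fixed $\ell$, $\sup_L\|G^{\ell,q}-G^{\ell,\infty}\|/\sqrt b\to0$ as $q\to\infty$.*

*Proof.* Translate a block to the origin and write $A=W\cap Q_j$. Let $A'$ be the union of the cells of side $2^{-i}$ contained in $A$. The Lipschitz condition gives $|A\setminus A'|\le C_\ell2^{-i}$, uniformly in $L$ and $j$.

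Truncate the function $\Pi_AY_j$ at level $t$, and evaluate it at $X_{A'}$ in place of $X_A$. These two configurations differ with probability at most $\lambda|A\setminus A'|$. Since $\Pi_{A'}Y_j$ is the best approximation to $\Pi_AY_j$ by a function of $X_{A'}$,

$$
\|\Pi_AY_j-\Pi_{A'}Y_j\|\le\|Y_j\|_4^2/t+2t\sqrt{\lambda|A\setminus A'|}.
$$

This is uniformly small if first $t$ and then $i$ are chosen large.

For fixed $i$ there are finitely many possible sets $A'$. For $q\ge i$, let $\Pi_{A'}^q$ condition on the pattern in $A'$. These patterns increase to $X_{A'}$, because the process is simple. Martingale convergence and dominated convergence give

$$
\|(\Pi_{A'}-\Pi_{A'}^q)Y_j\|\le\max_{A'}\int_{[0,\ell]^d}\|(\Pi_{A'}-\Pi_{A'}^q)f_u\|\,du\longrightarrow0 .
$$

The pattern in $A'$ is a function of $p_j$. Hence $\|\Pi_AY_j-g_j\|\to0$ uniformly. The same holds in $L^4$, since the $L^8$ norms are bounded. Now sum over blocks using (1). ∎

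Let $\Delta_s=\inf_H\|G-H\|$, taken over edge statistics of size $s$. Given $\epsilon>0$, Lemmas 2 and 3 provide finite $\ell_0,q_0$ such that $\|G-G^{\ell_0,q_0}\|\le\Delta_s+\epsilon\sqrt b$ for all large $L$. But $G^{\ell_0,q_0}$ is itself an edge statistic of fixed size and resolution, so Lemma 2 can be applied to it in turn. Consequently, if $\ell\to\infty$ with $L$, then for every fixed $s$

$$
\|G-G^{\ell,\ell}\|\le\Delta_s+o(\sqrt b).\tag{10}
$$

No relation between the growth of $\ell$ and the process is needed.

### 3.4. The estimator

Set $q=\ell$, so that there are at most $M=2^{(\ell2^\ell)^d}$ patterns. For large $L$, choose the largest integer $\ell$ satisfying the first relation below, and define $\eta$ by the second:

$$
M^3e^{3\ell}\le\sqrt L,\qquad \eta=e^{-\ell}/M .\tag{11}
$$

Pick a point $x_j\in\partial W$ in block $j$. A Lipschitz domain satisfies a uniform interior cone condition. Hence, for a fixed $\alpha>0$, there are vectors $e_j$ such that $B(x_j+e_j,2\alpha L)$ and $B(x_j+2e_j,4\alpha L)$ lie in $W$. Put $\Omega_j=B(e_j,\alpha L)$. For large $L$, both $Q_j+\Omega_j$ and $Q_j+\Omega_j+\Omega_j$ lie in $W$.

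For a statistic attached to block $j$, write $\overline h=|\Omega_j|^{-1}\int_{\Omega_j}h_u\,du$. Define

$$
\hat g_j=\sum_p1_{\{p_j=p\}}\;
\frac{\overline{Y_j1_{\{p_j=p\}}}}{\overline{1_{\{p_j=p\}}}+\eta},\tag{12}
$$

$$
\hat\theta=\frac1{|V|}\Big[\int_Vf_u\,du+\sum_j\big(\hat g_j-\overline{\hat g_j}\big)\Big].\tag{13}
$$

Equation (12) moves a copy of the local mask through the interior, where both sides of it are visible. It finds the places showing the pattern observed at the real edge, and averages $Y_j$ over them. In $\overline{\hat g_j}$ this whole construction, including its training region, is moved inward once more.

Adding a prediction and subtracting an estimate of its mean is familiar from control variates and from missing data (Robins, Rotnitzky & Zhao 1994). Here the translation of the training region makes the cancellation exact, although predictor and data are dependent.

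*Proof of Theorem 2, except (b).* All terms of (13) are tempered, live on $W$, and are linear in $f$. Stationarity alone gives $\langle\hat g_j\rangle=\langle\overline{\hat g_j}\rangle$. Thus $\hat\theta$ is unbiased.

Now assume (M). Let $g_j^\eta$ be (12) with the bars replaced by ensemble averages. If $\pi_p$ is the probability of pattern $p$, then

$$
g_j-g_j^\eta=g_j\,y_j,\qquad y_j=\frac{\eta}{\pi_{p_j}+\eta}\in[0,1],\qquad\langle y_j\rangle\le M\eta=e^{-\ell}.
$$

Hölder's inequality gives $\|g_j-g_j^\eta\|_8\le C\ell^de^{-\ell/16}$. By Lemma 1(b), the centered sum of these differences is $o(\sqrt b)$ in $L^4$.

For $h$ living on a block, Lemma 1(b) also gives

$$
\|\overline h-\langle h\rangle\|_4\le C\ell^cL^{-d/2}\|h\|_8 .
$$

The denominators in (12) are at least $\eta$. Each ratio therefore differs from its ensemble version by at most $C\ell^c\eta^{-2}L^{-d/2}$ in $L^4$. Summing over patterns and blocks, and using (11),

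$$
\sum_j\|\hat g_j-g_j^\eta\|_4\le Cb\,\ell^cM\eta^{-2}L^{-d/2}\le C\ell^ce^{-\ell}\sqrt b .
$$

By stationarity, the same bound holds for the barred differences. Finally,

$$
\sum_j\big\|\overline{g_j^\eta}-\langle g_j^\eta\rangle\big\|_4\le Cb\,\ell^cL^{-d/2}=o(\sqrt b).
$$

The sum over $j$ in (13) thus equals $G^{\ell,\ell}+o(\sqrt b)$ in $L^4$.

We also have $v/|V|=1+O(1/L)$. Lemma 1(b) gives $\|F(V)\|_4=O(L^{d/2})$ and $\|G^{\ell,\ell}\|_4\le C\ell^c\sqrt b=o(L^{d/2})$. It follows that

$$
\big\|v(\hat\theta-\theta)-F(V)-G^{\ell,\ell}\big\|_4=o(\sqrt b).\tag{14}
$$

Combining (3), (8), (10) and (14), for every fixed $s$,

$$
0\le v^2(\operatorname{Var}\hat\theta-B_W)\le\Delta_s^2+o(b).\tag{15}
$$

If $T$ satisfies (4) with size $s$, then (3) gives $v^2(\operatorname{Var}T-B_W)\ge\Delta_s^2-o(b)$. Since $b/v^2$ has order $L^{-d-1}$, part (a) follows. ∎

### 3.5. Convex polytopes

It remains to show that a predictor using the whole survey gains nothing over local predictors. The idea is that the predictable variance per unit area of a flat boundary cannot keep growing with the scale. Convexity lets us transfer this saturation to $W$.

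*Proof of Theorem 2(b).* Fix $r$; constants may depend on it, except in terms written $C/r$. Fix a face $\Gamma$ of $W$ with outward normal $n$. For a subset $A$ of its plane, put

$$
F_A=F\big(A+(-m,r)n\big).
$$

A *square* will mean a $(d-1)$-dimensional cube of fixed orientation in this plane. If $A$ is a square of side $t$, let $A^-=A+(-t,0)n$ be the cube beneath it. Define

$$
\gamma_r(t)=\frac{\|\Pi_{A^-}F_A\|^2}{|A|},\qquad
\gamma_r=\limsup_{t\to\infty}\gamma_r(t),\qquad
\gamma(n)=\lim_{r\to\infty}\gamma_r .\tag{16}
$$

By (7), $\gamma_r$ is finite and $|\sqrt{\gamma_{r'}}-\sqrt{\gamma_r}|\le C/r$ for $r'>r$. So the last limit exists.

Given $\epsilon\in(0,1)$, choose a fixed $t\ge\epsilon^{-2}$ with $|\gamma_r(t)-\gamma_r|\le\epsilon$. By convexity, there is a square $A\supset\Gamma$ of side $CL$ with $W\subset A^-$. Fill $A$ with a regular array of squares $A_i$ of side $t$, separated by gaps $\sqrt t$. For large $L$ the uncovered area is $O(\epsilon b)$. Put

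$$
H=\sum_i\Pi_{A_i^-}F_{A_i}.
$$

By Lemma 1(a), both $\|H\|^2$ and $\operatorname{Cov}(H,\sum_iF_{A_i})$ equal $\gamma_r|A|+O(\epsilon b)$. Applying (7) to the uncovered area gives

$$
\operatorname{Cov}(H,F_A)=\gamma_r|A|+O(\sqrt\epsilon\,b).
$$

The definition of the upper limit gives $\|\Pi_{A^-}F_A\|^2\le(\gamma_r+\epsilon)|A|$ for large $L$. Since $H$ lives on $A^-$, expanding the square yields

$$
\|\Pi_{A^-}F_A-H\|^2\le C\sqrt\epsilon\,b .
$$

Now apply $\Pi$. As $W\subset A^-$, we obtain $\|\Pi F_A-\Pi H\|^2\le C\sqrt\epsilon\,b$.

Split both $F_A$ and $H$ into three parts.

1. The part within distance $\sqrt L$ of the rim of $\Gamma$ has variance $O(L^{d-3/2})=o(b)$.
2. The remaining part outside $\Gamma$ lives at distance at least $c\sqrt L$ from the polytope $W$. Its image under $\Pi$ has norm $o(\sqrt b)$ by (1).
3. In the remaining part inside $\Gamma$, the cubes $A_i^-$ lie in $W$ for large $L$. Call this part of the sum $H_\Gamma$. It is unchanged by $\Pi$.

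Therefore, for large $L$,

$$
\|\Pi F_\Gamma-H_\Gamma\|\le C\epsilon^{1/4}\sqrt b,\qquad
\|H_\Gamma\|^2=\gamma_r|\Gamma|+O(\epsilon b).
$$

The size of the edge statistic $H_\Gamma$ is independent of $L$.

The prisms $\Gamma+(-m,r)n_\Gamma$ make up $E_r$, apart from overlaps and discrepancies of volume $O(L^{d-2})$. By (9),

$$
\limsup_{L\to\infty}\ b^{-1/2}\Big\|G-\sum_\Gamma H_\Gamma\Big\|\le C/r+C_r\epsilon^{1/4}.
$$

Let $\epsilon\to0$ and then $r\to\infty$. This shows that $\inf_s\limsup_L\Delta_s/\sqrt b=0$, and (15) gives the first equality in (5).

The $H_\Gamma$ of different faces live at distance at least $c\sqrt L$, so their covariances are negligible. The same limits thus give $\|G\|^2=\sum|\Gamma|\gamma(n_\Gamma)+o(b)$. Next, by dominated convergence,

$$
J:=\int\mathcal C(u)\,|V\setminus(V-u)|\,du=\sum_\Gamma|\Gamma|\int(u\cdot n_\Gamma)_+\,\mathcal C(u)\,du+o(b).
$$

We have $\|F(V)\|^2=\sigma^2|V|-J$ and $\operatorname{Cov}(F(V),G)=J$. Hence $\|S_W\|^2=\sigma^2|V|+J+\|G\|^2$. Since $v-|V|=m\sum|\Gamma|+o(b)$, substitution in (3) proves (5) with

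$$
\tau(n)=m\sigma^2-\int(u\cdot n)_+\,\mathcal C(u)\,du-\gamma(n).\tag{17}
$$

This completes the proof. ∎

### 3.6. Nonlinear statistics and arbitrary competitors

*Proof of Theorem 3(a).* Let $\mathbf T$ be any vector of unbiased estimators whose error has the form $e=e_0+e_1$, with

$$
e_0=\mathbf F(V)/|V|,\qquad\|e_1\|=O(L^{-(d+1)/2}),\qquad\|e_1\|_4=O(L^{-d/2}).\tag{18}
$$

Here $\mathbf F$ is defined from $\mathbf f$ componentwise. Since $\|e\|_4=O(L^{-d/2})$, Taylor's formula gives

$$
\operatorname{MSE}\psi(\mathbf T)=\langle(\mathbf a\cdot e)^2\rangle+\big\langle(\mathbf a\cdot e)\,\psi''(\boldsymbol\theta)[e,e]\big\rangle+O(L^{-2d}).
$$

The third moments of $e_0$ are $O(L^{-2d})$ by Lemma 1(b). By Hölder's inequality, those of $e$ differ from them by $O(L^{-d}\|e_1\|)$. As $d\ge2$,

$$
\operatorname{MSE}\psi(\mathbf T)=\operatorname{Var}(\mathbf a\cdot\mathbf T)+O(L^{-(3d+1)/2})=\operatorname{Var}(\mathbf a\cdot\mathbf T)+o(L^{-d-1}).\tag{19}
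$$

The vector $\hat{\boldsymbol\theta}$ satisfies (18), by (9), (10) and (14). By linearity, $\mathbf a\cdot\hat{\boldsymbol\theta}$ is the estimator (13) for $\mathbf a\cdot\mathbf f$. Theorem 2(b) finishes the proof. ∎

For (b) we tilt $P$ exponentially. The next lemma combines an auxiliary-variable representation in the manner of Edwards & Sokal (1988) with a two-copy percolation argument (cf. van den Berg & Maes 1994).

**Lemma 4.** *For $P$ as in Theorem 3(b), there are stationary laws $P_t$, $|t|<t_0$, with $P_0=P$, which satisfy (M) with common constants and have uniformly bounded counts. For every bounded $h$ living on a bounded set, $\langle h\rangle_t$ is continuously differentiable, and*

$$
\nabla_t\langle h\rangle_t=\int\operatorname{Cov}_t(h,\mathbf f_u)\,du .\tag{20}
$$

*Proof.* There is a constant $f_*$ such that, almost surely, $|\mathbf f_u|\le f_*$ for all $u$. Let $m_0$ be the range of $P$, and put $\rho=2m+m_0$. Choose $t_0$ with $4t_0f_*|B(0,\rho)|\le1/2$.

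First let $t(u)$ vanish outside a bounded set $\Lambda$, with $|t(u)|\le t_0$. Reweight $P$ by $\exp\int t(u)\cdot\mathbf f_u\,du$ and normalize. On $\Lambda$ set

$$
\phi_u=t(u)\cdot\mathbf f_u+t_0f_*\in[0,2t_0f_*].
$$

Draw independent copies $X,X'$ from the reweighted law. Given these, draw a Poisson process $\mathcal Z$ on $\Lambda$ with intensity $\phi_u(X)+\phi_u(X')$. The exponentials cancel, so the law of $(X,X')$ given $\mathcal Z$ is proportional to

$$
\prod_{u\in\mathcal Z}\big(\phi_u(X)+\phi_u(X')\big)\,P(dX)P(dX').
$$

Call two sets *joined* if a chain with steps shorter than $\rho$, and intermediate points in $\mathcal Z$, leads from one to the other. Given $\mathcal Z$, the restrictions of the pair $(X,X')$ to two sets that are not joined are independent, by the finite range of $P$. By symmetry, $\tilde h^z=h^z(X)-h^z(X')$ has conditional mean zero.

In the setting of (1), let $I_z$ indicate that $A_z$ is joined to the set on which $g$ lives. The two facts just noted give

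$$
\operatorname{Cov}\Big(g,\sum_zh^z\Big)=\Big\langle g(X)\sum_z\tilde h^zI_z\Big\rangle .
$$

They also show that $\langle\tilde h^z\tilde h^{z'}I_zI_{z'}\rangle$ receives contributions only when $A_z$ and $A_{z'}$ are joined.

Given $(X,X')$, the expected number of chains of $n$ distinct points starting within $\rho$ of $A_z$ is at most $Cs^d2^{-n}$. Hence

$$
\Big\|\sum_z\tilde h^zI_z\Big\|^2
\le Cs^d\sum_{z,z'}\|h^z\|\,\|h^{z'}\|\,2^{-\max(r,\,|z-z'|-2s)/\rho}
\le Cs^{2d}e^{-cr}\sum_z\|h^z\|^2 .
$$

By Cauchy–Schwarz, this proves (1) uniformly in the function $t(\cdot)$.

Along a linear interpolation between two such functions, the derivative of $\langle h\rangle$ is $\int\dot t(u)\cdot\operatorname{Cov}(h,\mathbf f_u)\,du$. The covariance is at most $C\|h\|_\infty e^{-c|u|}$, with $C$ depending on the set where $h$ lives. The laws with $t(u)=t1_\Lambda(u)$ therefore converge in total variation on every bounded set as $\Lambda\uparrow\mathbb R^d$. The limit $P_t$ does not depend on how $\Lambda$ increases, and so it is stationary.

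The count bound passes to the limit. So does (1), first for bounded statistics on bounded sets and then by approximation. Dominated convergence in the integrated derivative formula gives (20) and the continuity of its right side. ∎

*Proof of Theorem 3(b).* We follow the argument behind the van Trees inequality (Gill & Levit 1995). Truncating $T_L$ to an interval containing all values of the target can only reduce its error, so assume that it is bounded. Let $\beta(t)$ be its bias.

Equation (20) gives $\mathbf a\cdot\nabla_t\psi(\boldsymbol\theta(t))=\sigma^2$, and thus $\operatorname{Cov}_t(T_L,S_W)=\sigma^2+\mathbf a\cdot\nabla\beta$. From $\operatorname{Var}_t(T_L-S_W/v)\ge0$ we get

$$
\operatorname{MSE}_t(T_L)\ge B_W(t)+\beta^2+\frac2v\,\mathbf a\cdot\nabla\beta .
$$

Multiply by $\varphi^2$, integrate by parts, and complete the square in $\beta\varphi$:

$$
\int\operatorname{MSE}_t(T_L)\,\varphi^2dt\ge\int B_W(t)\,\varphi^2dt-\frac1{v^2}\int\big(\varphi\operatorname{div}\mathbf a+2\,\mathbf a\cdot\nabla\varphi\big)^2dt .
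$$

The last term is $O(L^{-2d})=o(L^{-d-1})$.

By part (a), $L^{d+1}\big(\operatorname{MSE}_t\psi(\hat{\boldsymbol\theta})-B_W(t)\big)\to0$ for each $t$. This quantity is also bounded uniformly in $t$. Indeed, the bounds in (9), (14), (19) and Lemma 2 with $H=0$ depend on the process only through the constants and moments in (M). Dominated convergence completes the proof. ∎

### 3.7. The excess variance of the SS estimators

*Proof of Theorem 4.* Put $U_W=U[\Phi1_{W^N}]$. On the support of $\Phi$ we have $v/\omega=1+O(1/L)$. Splitting the kernel according to the unit cell containing $\bar x$, and using (1),

$$
\big\|v(w_N-\theta)-(U_W-\langle U_W\rangle)\big\|=O(L^{d/2-1})=o(\sqrt b).
$$

The kernel of $U_W-\int_Vf_u\,du$ involves only tuples in $W$ within a fixed distance of $\partial W$. Thus $w_N$ is local. By Theorems 1 and 2,

$$
v^2(\operatorname{Var}w_N-\operatorname{Var}\hat\theta)=\operatorname{Var}(S_W-U_W)+o(b).
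$$

It suffices to find a statistic $H$ with variance $O(b)$ and $|\operatorname{Cov}(S_W-U_W,H)|\ge cb$.

Fix a closed square $\Gamma_0$ in the relative interior of a face of $K$, with outward normal $n$. Choose $s\ge3m$ such that $\int_{|y|<s/3}\xi_2(y)\,dy>0$. Let $\Psi$ indicate the $N$-tuples in $W$ that have diameter less than $s$, lie within $s$ of the plane of the corresponding face of $W$, and have a centroid projecting into $L\Gamma_0$. Take $H=U[\Psi]$. Its variance is $O(b)$ by (1).

By (2),

$$
\operatorname{Cov}(S_W-U_W,H)=\operatorname{Cov}\big(U[\Phi^{\rm out}],U[\Psi]\big),\qquad\Phi^{\rm out}=\Phi\,(1-1_{W^N}).\tag{21}
$$

The right side is the limit over expanding cutoffs of $\Phi^{\rm out}$, which exists by (1). Replacing $W$ by the half-space of the chosen face changes it by $o(1)$, since the kernel changes only at distance at least $cL$ from where $H$ lives. After this replacement, (21) is exactly proportional to $|L\Gamma_0|$.

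To evaluate it, use the formal generating series

$$
\mathcal E(g)=\sum_N\frac{U[g^{\otimes N}]}{N!}=e^{-\int g}\prod_{x\in X}\Big(1+\frac{g(x)}\lambda\Big).
$$

By the definition of the connected correlations, $\langle\mathcal E(g)\rangle=e^{\Xi(g)}$, where $\Xi(g)=\sum_{n\ge2}\int\xi_n\,g^{\otimes n}/n!$. Multiplying two such series gives

$$
\operatorname{Cov}\big(\mathcal E(g),\mathcal E(h)\big)
=\exp\Big\{\frac1\lambda\int gh+\Xi\Big(g+h+\frac{gh}\lambda\Big)\Big\}-\exp\{\Xi(g)+\Xi(h)\}.\tag{22}
$$

Its coefficients determine the covariances for all symmetric kernels, by polarization and a monotone class argument. Every term of the second exponential also occurs in the first. All surviving terms are therefore nonnegative on nonnegative kernels. Each factor $1/\lambda$ identifies one argument of the first kernel with one of the second.

It follows that (21) equals $|L\Gamma_0|\,\wp(1/\lambda)+o(1)$, where $\wp$ is a polynomial with nonnegative coefficients independent of $\lambda$. There is no term of degree $N$, because $\Phi^{\rm out}\Psi=0$. The terms with $\lambda^{1-N}$ include

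$$
N\,N!\int\Phi^{\rm out}(x,\mathbf y)\,\Psi(x',\mathbf y)\,\xi_2(x-x')\,dx\,dx'\,d\mathbf y .
$$

Per unit area, this integral is at least

$$
\int_{|y|<s/3}\xi_2(y)\int\Phi(0,y_2,\ldots,y_N)\,\big[\min(-n\cdot y,-n\cdot y_2,\ldots,-n\cdot y_N)\big]_+\,d\mathbf y\,dy .
$$

This is positive. Indeed, $\xi_2$ is even, and by symmetry a fraction $1/N$ of the weight of $\Phi$ has its first point outermost in the direction $n$. So $\wp$ has degree exactly $N-1$, and $\wp(1/\lambda)>0$. The first assertion follows.

For the second, expand $w_N=\sum_i\binom Ni(-1)^{N-i}\lambda^{-i}T_i$, where $T_i$ is the count $D^iR^{N-i}$ with the kernel of (6). Each $T_i$ is unbiased for a moment that does not depend on $W$. Thus $\tilde w_N=\psi(\mathbf T)$, with $\mathbf T=(T_0,\ldots,T_N,\hat\lambda)$. This vector satisfies (18), by the splitting of kernels used above and Lemma 1(b). By (19), we may replace $\tilde w_N$ by its linearization

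$$
w_N+c_0(\hat\lambda/\lambda-1),\qquad c_0=-\sum_ii\binom Ni(-1)^{N-i}\lambda^{-i}\langle T_i\rangle .
$$

The constant $c_0$ depends only on $\Phi$ and the $\xi_n$.

Repeat the preceding argument for $f+c_0U[\chi]$. It adds $c_0\operatorname{Cov}(U[1_{W^c}],H)$ to (21). No arguments can be identified in this extra term, since one kernel is supported outside $W$ and the other inside. By (22), only the constant coefficient of $\wp$ changes. The resulting polynomial still has degree $N-1$, and hence at most $N-1$ roots. ∎

## 4. Discussions

The three terms in (17) have a direct meaning. The first is the cost of giving up a border of width $m$. The second is the ordinary finite-volume correction to the variance of a spatial average. The third is the variance of the part of the missing sum that can be predicted from inside the survey. In a convex polytope, no unbiased estimator recovers more than this at the edge order, and (13) recovers all of it. For a Poisson process $S_W=U_W$, so the result agrees with the correction found by SS.

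For curved or nonconvex boundaries we have proved optimality only among local estimators. Full optimality follows if predictions are themselves nearly local. Suppose that

$$
\|\Pi f_u-\Pi_{W\cap B(u,s)}f_u\|_4=O(s^{-k})
$$

for every $k$, uniformly in $u$ and $L$. Telescope over the radii $2^is$ and apply (1). This shows that $\Pi F(E_r)$ differs from the edge statistic $\int_{E_r}\Pi_{W\cap B(u,s)}(f_u-\theta)\,du$ by $O_r(s^{\kappa-k}\sqrt b)$. Equations (9) and (15) then give $\operatorname{Var}\hat\theta=B_W+o(L^{-d-1})$ for any Lipschitz $K$. We do not know whether (M) alone suffices for a ball.

The results are asymptotic. They assume fixed bins, a uniform selection function, exact integration over the random catalog, and rapidly decaying dependence. The block size in (11) grows extremely slowly, and no rate is claimed for the remainder in (5).

The histogram (12) was chosen because it works for every process in the class. In an application it can be replaced by any tempered regression rule fitted on the same training region, such as a fit to a few nearby counts. Equation (13) remains exactly unbiased for every such choice, so the quality of the prediction affects only the variance.
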